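\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

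\title{Sharp Error Bounds for Scaling Limits of Stochastic Iterative Algorithms, Uniformly in the Number of Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a small constant step size, stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) fluctuate around a minimizer like an Ornstein--Uhlenbeck process. Wang, Kasprzak, Negrea, Bourguin and Huggins bounded the error of this approximation for smooth functionals of a univariate path. Their bound grows like the sixth power of the number of epochs. We find the sharp order of the error, in the same metric and in any fixed dimension. For step size $h$, batch size $b$ and inverse temperature $\beta$, the error is at most a constant times $\sqrt{h/b+1/\beta}+h\log(1/h)$, and both terms are necessary. At a nondegenerate minimizer, multivariate versions of their hypotheses suffice to lower the power of the number of epochs from $6$ to $2/3$. If the Hessians are locally Lipschitz and the gradient noise is locally bounded, the bound does not grow at all over exponentially long runs, and this exponential scale is optimal. Under global versions of these conditions and strong convexity, it holds for runs of any length. The proofs combine Stein's method, Grothendieck's inequality and a periodic grouping of the noise.
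\end{abstract}

\section{Introduction}

Many estimation problems come down to minimizing an average $\ell=n^{-1}\sum_{i=1}^n\ell_i$ of losses on $\R^d$, where $n$ is too large for the full gradient to be computed at every step. SGD uses a random batch of the losses instead. SGLD also injects Gaussian noise, so that its iterates can serve as approximate posterior samples. Both are instances of the recursion
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k-\frac hb\sum_{i=1}^b\nabla\ell_{I(k,i)}(\theta_k)+\sqrt{\frac{2h}{\beta}}\,\xi_k .
\end{equation}
Here the $I(k,i)$ are uniform on $\{1,\dots,n\}$, the $\xi_k$ are standard Gaussian vectors, and all are independent. The case $\beta=\infty$ is SGD. We write SG(L)D for the general recursion. It is often tuned and analyzed through an Ornstein--Uhlenbeck (OU) approximation, so it matters how accurate that approximation is over a whole run.

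\subsection{Related Work}

Weak convergence of the rescaled iterates to an OU process is classical \citep{KY}. \citet{Negrea} proved a version in which the data and the tuning parameters vary with $n$. \citet{W} made the limit quantitative for $d=1$, in the metric $d_M$ generated by the smooth path functionals of \citet{Barbour}. Using exchangeable pairs, they obtained errors of order
\begin{equation}\label{eq:old}
\sqrt{h\log(1/h)+\frac1\beta}
\qquad\text{and}\qquad
\sqrt{\frac{m^6b\{\log(n/b)+m^6\}}{n}} .
\end{equation}
The first bound is for their \emph{numerical setting}, with about $1/h$ steps. The second is for their \emph{statistical setting}, with $h\asymp b/n$, $\beta\asymp n$ and $m=O(\sqrt n)$ epochs. They left the case $d>1$ open and asked whether $m^6$ could be reduced to roughly $m$.

The closest later result we know is that of \citet[Theorem 5.1]{KW}. For multivariate SGD whose noise has $p>2$ moments, they couple the trajectory after burn-in with an OU process. On a fixed time interval, the uniform error is $O_\PP(h^{1/2-1/p}\log^{1/p}(1/h)+\sqrt h\log(1/h))$. Such a coupling also controls nonsmooth functionals, which we do not treat. However, no bound on the uniform distance can reach the rates proved here, because the oscillation of a nondegenerate OU process within single steps is already of order $\sqrt{h\log(1/h)}$. For the law of a single iterate, including in stationarity, see \citet{ZWang} and \citet{Seo}.

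For random walks, the bound of \citet{Barbour} has order $\sqrt{\log n/n}$. The order $n^{-1/2}$ is known for functionals whose second derivative satisfies an extra condition; see \citet{LNN}. \citet{KL} prove weak order one for the linearly interpolated scalar Euler scheme, for $C^4$ functionals on a fixed horizon. \citet{BC} compare Banach-valued Wiener functionals with Gaussian elements through the projective norm of a covariance discrepancy, for test functions with bounded second derivative. We use the same norm.

\subsection{Our Contribution}

For every $d$, at a nondegenerate minimizer and with no further strengthening of the hypotheses of \citet{W}, we replace the bounds \eqref{eq:old} by
\[
\sqrt{\frac hb+\frac1\beta}+h\log\frac1h
\qquad\text{and}\qquad
\frac{m^{2/3}}{\sqrt n}+\frac bn\log\frac{en}{b}.
\]
Under a local regularity condition the factor $m^{2/3}$ disappears for all $m\le e^{cn}/n$. Under a global condition it disappears for all $m$. This holds even though the test functionals see the entire path and may grow cubically, while the expected supremum of the OU process diverges with $m$. We also prove that both terms, including the logarithm, are necessary, as is an exponential restriction in the local case.

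The proofs rest on two observations. First, Grothendieck's inequality allows Gaussian processes to be compared in $d_M$ using second moments at single times, with no maximal inequality. Second, the noise can be grouped by the residue of the time index modulo $\lceil1/h\rceil$. The number of groups then stays bounded as the run gets longer, and by contraction each group still has a small effect on the whole path. Neither step requires the Hessians to commute.

\subsection{Paper Structure}

Section~\ref{sec:approach} sets out the tools, and Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:ou} treats Gaussian and OU processes. Section~\ref{sec:impl} draws some consequences. Section~\ref{sec:general} proves a general bound and the estimates needed to apply it. The appendices contain the remaining proofs.

\section{Approach}\label{sec:approach}

We place a critical point of $\ell$ at the origin, start from $\theta_0=0$, and run \eqref{eq:sgld} for $\alpha\ge1$ steps. Put
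\[
\psi_i=\nabla\ell_i(0),\quad \sigma_i=\nabla^2\ell_i(0),\quad
\Sigma=\frac1n\sum_{i}\sigma_i,\quad \Omega=\frac1n\sum_i\psi_i\psi_i^\top,\quad P=\Id-h\Sigma .
\]
The noise level, the time horizon and the diffusion matrix are
\[
\eps=\sqrt{\frac hb+\frac1\beta},\qquad T=\alpha h,\qquad A=\frac1{\eps^{2}}\Big(\frac hb\,\Omega+\frac2\beta\,\Id\Big).
\]
We compare the processes on $[0,T]$ given by
\begin{equation}\label{eq:YZ}
Y_t=\eps^{-1}\theta_{\floor{t/h}},\qquad\qquad dZ_t=-\Sigma Z_t\,dt+A^{1/2}\,dW_t,\quad Z_0=0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$.

\subsection{Functional Stein's Method with Second Differences}

Write $|\cdot|$ for the Euclidean norm and $\|u\|=\sup_t|u(t)|$ for a c\`adl\`ag path. Matrices and multilinear forms carry operator norms. Barbour's class $M$ consists of the twice Fr\'echet differentiable functionals $g$ for which
\[
\|g\|_M=\sup_u\frac{|g(u)|}{1+\|u\|^3}+\sup_u\frac{\|Dg(u)\|}{1+\|u\|^2}+\sup_u\frac{\|D^2g(u)\|}{1+\|u\|}+\sup_{u\ne v}\frac{\|D^2g(u)-D^2g(v)\|}{\|u-v\|}
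\]
is finite. We set $d_M(U,V)=\sup_{\|g\|_M\le1}|\EE g(U)-\EE g(V)|$.

Up to the sign convention for $\ell$, the processes of \citet{W} are $w\eps Y_{Tt}$ and $w\eps Z_{Tt}$, $t\in[0,1]$. Their spatial scale $w$ satisfies $w\eps\asymp1$ in both settings. A time change preserves $d_M$, and $\|g(a\,\cdot)\|_M\le\max(1,a^3)\|g\|_M$ for $a>0$. Hence their error agrees with $d_M(Y,Z)$ up to constant factors.

For the upper bounds we sample all paths on a uniform grid $\mathcal T$ refining $h\mathbb Z\cap[0,T]$ and extend them as step functions. This leaves $Y$ unchanged. By continuity of $Z$ and dominated convergence, $\EE g(Z)$ is recovered as the mesh tends to zero. No constant below depends on the grid, so we may work in the finite-dimensional space $E=(\R^d)^{\mathcal T}$.

For a random path $U$ write
\[
\|U\|_p=(\EE\|U\|^p)^{1/p},\qquad [U]=\sup_t\,(\EE|U_t|^2)^{1/2}.
\]
We also use $\|\cdot\|_p$ for the $L^p$ norm of random vectors and tensors. A bilinear form $B$ on $E$ acts linearly on $E\otimes E$. The projective norm is $\|Q\|_\pi=\sup_{\|B\|\le1}|B[Q]|$, so $\|u\otimes v\|_\pi\le\|u\|\|v\|$. We regard $\Cov U$ as an element of $E\otimes E$.

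\begin{lemma}\label{lem:groth}
For square-integrable random elements $U,V$ of $E$,
\[
\|\EE\,U\otimes V\|_\pi\le2d\,[U][V],\qquad \|\Cov U-\Cov V\|_\pi\le2d\,[U-V]\,([U]+[V]).
\]
\end{lemma}

\begin{proof}
Grothendieck's inequality \citep[see][]{Pisier} says the following. If a real matrix satisfies $|\sum B_{ij}s_it_j|\le1$ for all signs $s_i,t_j$, then $|\sum B_{ij}\langle x_i,y_j\rangle|\le2\max\|x_i\|\max\|y_j\|$ for all vectors $x_i,y_j$ in a real Hilbert space. A vector of signs in $E$ has norm $\sqrt d$. So if $\|B\|\le1$, the inequality applies to $B/d$ and to the coordinates of $U$ and $V$ in $L^2(\PP)$. This gives the first bound. For the second, center $U$ and $V$, which does not increase $[\,\cdot\,]$, and write $U\otimes U-V\otimes V=(U-V)\otimes U+V\otimes(U-V)$.
\end{proof}

Now let $X\in L^3$ be an $E$-valued function of independent variables $\omega_1,\dots,\omega_N$, and let $\omega'$ be an independent copy of $\omega$. A superscript lists the coordinates of $\omega$ that are replaced by those of $\omega'$. Put $\Delta_jX=X-X^{(j)}$ and, for $l\ne j$, $\Delta_l\Delta_jX=X-X^{(j)}-X^{(l)}+X^{(j,l)}$. Define
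\[
a_j=\|\Delta_jX\|_3,\qquad a_{jl}=\|\Delta_l\Delta_jX\|_3,\qquad
\cD(X)=\sum_ja_j^3+\sum_{j\ne l}a_ja_la_{jl}.
\]

\begin{proposition}\label{prop:stein}
Let $G$ be Gaussian with the same mean and covariance as $X$. If $D^2g$ is $1$-Lipschitz on $E$, then $|\EE g(X)-\EE g(G)|\le\cD(X)$.
\end{proposition}

The proof is in Appendix~\ref{app:stein}. The proposition is a normed-space variant of the bounds of \citet{Chatterjee} and \citet{LRP}. We apply a covariance identity twice, as \citet{NP} do on Wiener space, rather than bound a variance. As a result, no geometric constant of $E$ appears.

\subsection{Comparison Processes and the Grouping of the Noise}\label{sec:groups}

An \emph{input} is a sequence $z=(p_k,\gamma_k)_{0\le k<\alpha}$, where $p_k$ is a probability vector on $\{1,\dots,n\}$ and $\gamma_k\in\R^d$. It drives two recursions started at zero:
\[
\theta_{k+1}(z)=\theta_k(z)-h\sum_ip_{k,i}\nabla\ell_i(\theta_k(z))+\gamma_k,\qquad
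\eta_{k+1}(z)=P\eta_k(z)-h\sum_ip_{k,i}\psi_i+\gamma_k .
\]
We identify a sequence $(x_k)$ with the path $t\mapsto x_{\floor{t/h}}$. Let $\bz$ be the random input in which $p_k$ is the empirical law of the $k$th batch and $\gamma_k=\sqrt{2h/\beta}\,\xi_k$. Then $Y=\theta(\bz)/\eps$. Its linearization $\cY=\eta(\bz)/\eps$ is centered, because $\sum_i\psi_i=0$.

Put $q=\lceil1/h\rceil$. We measure a difference $u=(u_k^p,u_k^\gamma)_k$ of two inputs by its largest total over $q$ consecutive steps:
\[
|u|_*=\max_j\sum_{j\le k<j+q}\big(h|u_k^p|_1+|u_k^\gamma|\big).
\]
Here $|\cdot|_1$ is the $\ell^1$ norm, and sequences are extended by zero.

We replace the Gaussian noise by sums of bounded terms. By Tusn\'ady's lemma \citep{BM}, a $\mathrm{Binomial}(\nu,1/2)$ variable $S$ and a standard normal $\xi$ can be coupled so that $|S-\nu/2-\sqrt\nu\,\xi/2|\le1+\xi^2/8$. Apply this independently to each coordinate of each $\xi_k$. We obtain independent uniform vectors $\chi_{k,i}\in\{-1,1\}^d$, independent of the batches, such that $\xi_k^\nu=\nu^{-1/2}\sum_{i\le\nu}\chi_{k,i}$ satisfies $\|\xi_k-\xi_k^\nu\|_3\le C_d\nu^{-1/2}$. Let $\bz^\nu$ be $\bz$ with $\xi_k^\nu$ in place of $\xi_k$. For $h\le1$,
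\begin{equation}\label{eq:coupling}
\big\|\,|\bz-\bz^\nu|_*\big\|_3\le C_d\,\eps\,\alpha\,\nu^{-1/2}.
\end{equation}

For each residue class $\mathcal K$ of $\{0,\dots,\alpha-1\}$ modulo $q$, form the \emph{index groups} $(I(k,i))_{k\in\mathcal K}$, $1\le i\le b$, and the \emph{sign groups} $(\chi_{k,i})_{k\in\mathcal K}$, $1\le i\le\nu$. These groups are our variables $\omega_1,\dots,\omega_N$, and $N=\min(q,\alpha)(b+\nu)$. The input $\bz^\nu$ is a sum of functions of single groups. Hence resampling two groups, separately and together, produces the four corners of a parallelogram.

Any $q$ consecutive steps meet $\mathcal K$ at most once. So resampling $\omega_j$ moves $\bz^\nu$ by at most $\lambda_j$ in the norm $|\cdot|_*$, where $\lambda_j=2h/b$ for an index group and $\lambda_j=\sqrt{8dh/(\beta\nu)}$ for a sign group. If $h\le1\le\beta$ and $\nu\ge\eps^{-6}$, then $qh\le2$, $\eps^2\le2$, and
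\begin{equation}\label{eq:lambda}
\sum_j\lambda_j^2\le16d\,\eps^2,\qquad\max_j\lambda_j\le C_d\,\eps^2 .
\end{equation}
Neither bound involves $T$.

\section{Functional Error Bounds between SG(L)D and Its Scaling Limit}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Curvature and tuning]\label{as:curv}
For some $\mu>0$ and $L\ge1$, we have $\Sigma\succeq\mu\Id$, $\max_i\|\sigma_i\|\le L$, $h\le1/(2L)$ and $\beta\ge1$.
\end{assumption}

\begin{assumption}[Taylor remainder]\label{as:taylor}
For all $i$ and $\theta$, $|\nabla\ell_i(\theta)-\psi_i-\sigma_i\theta|\le C_R|\theta|^2$.
\end{assumption}

\begin{assumption}[Sixth moments]\label{as:mom}
We have $n^{-1}\sum_i|\psi_i|^6\le K^6$, and $\|\theta_k\|_6\le K\eps$ for $k\le\alpha$.
\end{assumption}

\begin{remark}
For $d=1$, these conditions follow from those of \citet{W} whenever $\Sigma>0$. Their bound on the sixth moment of $\theta_k$ implies ours by \eqref{eq:smooth6} below. They assume $\sigma_i\ge0$ for every $i$, so $\Sigma>0$ excludes only the case where all $\sigma_i$ vanish. We need no sign condition on the individual $\sigma_i$.
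\end{remark}

The next two conditions are used only to remove the dependence on $T$.

\begin{assumption}[Local regularity]\label{as:local}
There are $r\in(0,\infty]$ and $\Lambda\ge L$ such that, on the ball $\{|\theta|<r\}$ and for every $i$, the Hessian $\nabla^2\ell_i$ is $\Lambda$-Lipschitz, $\|\nabla^2\ell_i\|\le\Lambda$ and $|\nabla\ell_i-\nabla\ell|\le\Lambda$.
\end{assumption}

\begin{assumption}[Uniform contraction]\label{as:global}
Assumption~\ref{as:local} holds with $r=\infty$, and $\mu\Id\preceq\nabla^2\ell_i\preceq L\Id$ everywhere for every $i$.
\end{assumption}

We write $\lesssim$ for an inequality up to a factor depending only on $d$, $\mu$ and $K$. The positive constants $C$ and $c$ may also depend on the other constants in the hypotheses in force. They never depend on $n,h,b,\beta,\alpha$ or $\nu$. Note that $\|P\|\le1-h\mu$, $\eps^2\le2$ and $\log(1/h)\ge\log2$. Also $\|A\|\lesssim1$, since $A$ is a convex combination of $\Omega$ and $2\Id$.

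\begin{example}\label{ex:moments}
Any finite family of $C^3$ losses satisfies Assumption~\ref{as:local} with $r=1$ and some $\Lambda$. This includes linear, logistic and Poisson regression. Logistic regression with a ridge penalty satisfies Assumption~\ref{as:global}.

To check Assumption~\ref{as:mom}, suppose that $\mu\Id\preceq\nabla^2\ell\preceq L\Id$ and $\|\nabla\ell_{I(0,1)}(\theta)-\nabla\ell(\theta)\|_6\le K_0+K_1|\theta|$ for all $\theta$. Then $|\theta-h\nabla\ell(\theta)|\le(1-h\mu)|\theta|$, and \eqref{eq:smooth6} gives
\[
\|\theta_{k+1}\|_6^2\le(1-h\mu)\|\theta_k\|_6^2+C_d\,h\eps^2\big(1+K_0^2+K_1^2\|\theta_k\|_6^2\big).
\]
If $C_dK_1^2\eps^2\le\mu/2$, then Assumption~\ref{as:mom} holds with $K$ independent of $\alpha$. In particular, it follows from Assumptions~\ref{as:curv} and~\ref{as:global}, where $K_1=0$.
\end{example}

\subsection{Error Bounds}

\begin{theorem}\label{thm:main}
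Let $d\ge1$ and let Assumptions~\ref{as:curv}--\ref{as:mom} hold.
\begin{enumerate}
\item[(a)] For every $\alpha$,
\[
d_M(Y,Z)\lesssim(L^6+C_R^3)\big\{\eps(1+T)^{2/3}+\eps^3T+h\log(1/h)\big\}.
\]
\item[(b)] Under Assumption~\ref{as:local}, there are $c,C>0$ such that, whenever $\alpha b\le\exp(c/\eps^2)$,
\begin{equation}\label{eq:main}
d_M(Y,Z)\le C\{\eps+h\log(1/h)\}.
\end{equation}
\item[(c)] Under Assumption~\ref{as:global}, the bound \eqref{eq:main} holds for every $\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The quantity $\alpha b$ is the total number of gradient evaluations. We now specialize the theorem to the two regimes of \citet{W}.

\paragraph{Statistical setting.}
Fix $w_1,w_2>0$. Let $h=2w_1b/n$, $\beta=n/w_2$ and $\alpha=mn/b$, with $b\le n$ and $m\ge1$. Then $\eps^2=(2w_1+w_2)/n$, $T=2w_1m$ and $\alpha b=mn$. For $m\le n^3$, part (a) gives
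\[
d_M(Y,Z)\le C\Big\{\frac{m^{2/3}}{\sqrt n}+\frac bn\log\frac{en}b\Big\}.
\]
Part (b) for $mn\le e^{cn}$, and part (c) for all $m$, give
\begin{equation}\label{eq:stat}
d_M(Y,Z)\le C\Big\{\frac1{\sqrt n}+\frac bn\log\frac{en}b\Big\}.
\end{equation}

\paragraph{Numerical setting.}
Here $T$ is a fixed constant. Part (a) alone gives \eqref{eq:main}, with no restriction on $b$.

\medskip
The next theorem, proved in Appendix~\ref{app:lower}, shows that \eqref{eq:main} is sharp in three respects.

\begin{theorem}\label{thm:lower}
In parts (a) and (b), let Assumptions~\ref{as:curv}--\ref{as:mom} hold, and let $T\ge T_0>0$ and $\|A\|\ge a_0>0$.
\begin{enumerate}
\item[(a)] There is $c>0$ such that $d_M(Y,Z)\ge c\,h\log(1/h)$ whenever $h\le c$.
\item[(b)] Let $d=1$. Suppose that $|\ell'(\theta)-\Sigma\theta-\kappa\theta^2|\le\kappa'|\theta|^3$ for all $\theta$, with constants $\kappa\ne0$ and $\kappa'$. There is $c>0$ such that $d_M(Y,Z)\ge c\,\eps$ whenever $h,\eps\le c$.
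\item[(c)] Let $d=1$, $n=2$, $\ell_1(\theta)=-\theta$, $\ell_2(\theta)=\theta+\theta^2$, $b=1$ and $\beta=\infty$, so that $\eps=\sqrt h$. For all small $h$, Assumptions~\ref{as:curv}--\ref{as:local} hold with constants independent of $h$ and $\alpha$, and
\[
d_M(Y,Z)\ge\frac{\eps}{2560}\,\big(\eps^2\log\alpha-24\big).
\]
In particular, \eqref{eq:main} fails as $\eps^2\log\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation]
The term $h\log(1/h)$ comes from the fact that $Y$ is a step process, and it is present in every model with nonzero noise. The term $\eps$ accounts for nonlinearity and for non-Gaussian, state-dependent noise. Given Assumption~\ref{as:taylor}, the hypothesis of Theorem~\ref{thm:lower}(b) holds whenever $\ell$ is $C^4$ near zero and $\ell'''(0)\ne0$.
\end{remark}

\begin{remark}[Limitations]
We do not know whether the exponent $2/3$ is optimal under Assumptions~\ref{as:curv}--\ref{as:mom} alone. Through $\Lambda$, the constants in Theorem~\ref{thm:main}(b) and (c) depend on $\max_i|\psi_i|$, and not only on moments. We have not optimized the dependence on $d$ or $\mu$.
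\end{remark}

\section{Functional Error Bounds for Gaussian and OU Processes}\label{sec:ou}

\subsection{Comparison of Gaussian Processes}

The derivatives of $g\in M$ are unbounded, and $\EE\|Z\|$ grows with $T$. The following bound avoids all moments of the supremum.

\begin{proposition}\label{prop:gauss}
Let $G_0,G_1$ be centered Gaussian elements of $E$ whose covariances satisfy $\|Q_0\|_\pi,\|Q_1\|_\pi\le v$. For every $x\in E$,
\[
d_M(x+G_1,G_0)\le\|x\|\Big(1+\|x\|^2+\frac v2\Big)+\frac{1+\sqrt{2v}}2\,\|Q_1-Q_0\|_\pi .
\]
\end{proposition}

\begin{proof}
Take $G_0$ and $G_1$ independent, and put $G_s=\sqrt s\,G_1+\sqrt{1-s}\,G_0$. For $\phi\in C^2(E)$ with polynomially bounded derivatives, Gaussian integration by parts gives the standard identity
\begin{equation}\label{eq:interp}
\EE\phi(G_1)-\EE\phi(G_0)=\frac12\int_0^1\EE D^2\phi(G_s)[Q_1-Q_0]\,ds .
\end{equation}
Let $\|g\|_M\le1$ and let $G$ be centered Gaussian with $\|\Cov G\|_\pi\le v$. Set $\Psi(y)=\EE Dg(y+G)-Dg(y)$. If $g$ is $C^3$, apply \eqref{eq:interp} to $\phi=Dg(y+\cdot)[u]$ and to the pair $(0,G)$. This yields
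\begin{equation}\label{eq:Psi}
\|\Psi(y)\|\le v/2\qquad\text{for all }y\in E.
\end{equation}
The argument used only that $D^2g$ is $1$-Lipschitz, so \eqref{eq:Psi} holds in general by mollification.

The derivative $D\Psi$ is $2$-Lipschitz. Hence, for $\|u\|\le1$ and $t>0$,
\[
2t\,\|D\Psi(0)[u]\|\le\|\Psi(tu)-\Psi(-tu)\|+2t^2\le v+2t^2 .
\]
Optimizing over $t$ gives $\|D\Psi(0)\|\le\sqrt{2v}$, and therefore $\|\EE D^2g(G)\|\le1+\sqrt{2v}$. This applies to each $G_s$. By \eqref{eq:interp}, the second term of the claim thus bounds $|\EE g(G_1)-\EE g(G_0)|$.

Finally, $\EE g(x+G_1)-\EE g(G_1)=\int_0^1\EE Dg(sx+G_1)[x]\,ds$. By \eqref{eq:Psi} and $\|Dg(sx)\|\le1+\|x\|^2$, the first term of the claim bounds this difference.
\end{proof}

\subsection{Discretization of the OU Process}

\begin{proposition}\label{prop:disc}
Under Assumptions~\ref{as:curv} and~\ref{as:mom}, we have $[\cY]+[Z]\lesssim1$ and
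\[
\|\Cov\cY-\Cov Z\|_\pi\lesssim L^2h\log(1/h).
\]
\end{proposition}

The logarithm is that of the triangular truncation of a matrix \citep{KP}. The dyadic decomposition below, and the use of the Hilbert matrix in Appendix~\ref{app:lower}, come from that problem.

\begin{proof}
Let $\cZ$ be the step process of the Euler scheme
\[
\hat Z_{k+1}=P\hat Z_k+A^{1/2}(W_{(k+1)h}-W_{kh}),\qquad\hat Z_0=0 .
\]
Both $\cY$ and $\cZ$ follow this linear recursion with independent centered innovations of covariance $hA$. So $\Cov\cY=\Cov\cZ$, and $[\cY]^2=[\cZ]^2\le\tr A/\mu$. Also $[Z]^2\le\tr A/(2\mu)$. Put $\Xi_t=A^{1/2}(W_t-W_{h\floor{t/h}})$, so that $[\Xi]\lesssim\sqrt h$.

\emph{Step 1: reduction to a cross covariance.} With $k=\floor{t/h}$, the vector $Z_t-Z_{kh}-\Xi_t=-\Sigma\int_{kh}^tZ_s\,ds$ has $L^2$ norm $\lesssim Lh$. Hence $x_k=Z_{kh}-\hat Z_k$ satisfies
\[
x_{k+1}=Px_k-\Sigma\int_{kh}^{(k+1)h}\Xi_s\,ds+f_k,\qquad\|f_k\|_2\lesssim L^2h^2 .
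\]
The integrals are independent and centered, with $L^2$ norms $\lesssim h^{3/2}$. Therefore
\[
\|x_k\|_2\lesssim Lh^{3/2}(h\mu)^{-1/2}+L^2h^2(h\mu)^{-1}\lesssim L^2h,
\]
and so $[Z-\cZ-\Xi]\lesssim L^2h$. Lemma~\ref{lem:groth} gives $\|\Cov Z-\Cov(\cZ+\Xi)\|_\pi\lesssim L^2h$ and $\|\Cov\Xi\|_\pi\lesssim h$. It remains to show that $Q=\EE\,\cZ\otimes\Xi$ has $\|Q\|_\pi\lesssim h\log(1/h)$.

\emph{Step 2: families of rectangles.} With $k=\floor{t/h}$ and $j=\floor{s/h}$, the $(t,s)$ block of $Q$ is
\[
\mathbf 1_{\{k>j\}}\,(s-jh)\,P^{k-1-j}A .
\]
Consider rectangles $\mathcal R_i\times\mathcal L_i$ of pairs $(k,j)$. Suppose the $\mathcal R_i$ are disjoint, the $\mathcal L_i$ are disjoint, and $\min\mathcal R_i-1-\max\mathcal L_i\ge\Delta\ge0$. Put $k_i=\min\mathcal R_i$, and let $e_1,\dots,e_d$ be the standard basis. The restriction of $Q$ to these rectangles equals $\sum_{a\le d}\sum_iu_{i,a}\otimes v_{i,a}$, where
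\[
u_{i,a}(t)=\mathbf 1_{\{k\in\mathcal R_i\}}P^{k-k_i}e_a,\qquad
v_{i,a}(s)=\mathbf 1_{\{j\in\mathcal L_i\}}(s-jh)AP^{k_i-1-j}e_a .
\]
For independent random signs $\chi_i$, the inner sum is $\EE\,(\sum_i\chi_iu_{i,a})\otimes(\sum_i\chi_iv_{i,a})$. Within each factor the supports are disjoint. So the restriction has projective norm at most $d\,h\|A\|(1-h\mu)^\Delta$.

\emph{Step 3: partition of $\{k>j\}$.} Let $J=\lceil\log_2(1/h)\rceil$. For each $1\le l\le J$, take the family of rectangles (right half)$\,\times\,$(left half) of the dyadic intervals of length $2^l$. Here $\Delta=0$. For each $l\ge1$, take the family of products of two dyadic intervals of length $2^J$, the first lying $l$ positions to the right of the second. Here $\Delta=(l-1)2^J\ge(l-1)/h$. Together these families partition $\{k>j\}$. Step 2 gives
\[
\|Q\|_\pi\le d\,h\|A\|\big\{J+(1-e^{-\mu})^{-1}\big\}\lesssim h\log(1/h).\qedhere
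\]
\end{proof}

\section{Implications of the Error Bounds}\label{sec:impl}

\subsection{Choice of Batch Size}

Consider the statistical setting with $d=1$. Suppose that Assumptions~\ref{as:curv}--\ref{as:local} and the condition on $\ell'$ in Theorem~\ref{thm:lower}(b) hold, with constants independent of $n$. In this setting $T\ge2w_1$ and $\|A\|\ge2w_2/(2w_1+w_2)$. For large $n$ and small $b/n$, Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give
\[
d_M(Y,Z)\asymp\frac1{\sqrt n}+\frac bn\log\frac nb\qquad\text{uniformly in }1\le m\le e^{cn}/n .
\]
So the best order $n^{-1/2}$ is attained exactly when $b=O(\sqrt n/\log n)$. By contrast, the statistical bound in \eqref{eq:old} deteriorates as soon as $b$ grows.

\subsection{The Population Process}

The matrices $\Sigma$ and $A$ depend on the data, and one often wants to replace them by their population limits. The cost of doing so is also independent of the horizon. The next result is a multivariate, horizon-free counterpart of the OU comparison in \citet[Section 4]{W}, and it can be added to \eqref{eq:stat} by the triangle inequality.

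\begin{corollary}
Let $Z$ and $\tilde Z$ be OU processes as in \eqref{eq:YZ}, with $\Sigma,\tilde\Sigma\succeq\mu\Id$ and $\|A\|,\|\tilde A\|\le\bar a$. For every $T$,
\[
d_M(Z,\tilde Z)\le C(d,\mu,\bar a)\big(\|\Sigma-\tilde\Sigma\|+\|A-\tilde A\|\big).
\]
\end{corollary}

\begin{proof}
The covariance $Q(\Sigma,A)$ of $Z$ is linear in $A$. For $A\succeq0$, Lemma~\ref{lem:groth} gives $\|Q(\Sigma,A)\|_\pi\le d\tr A/\mu$. Splitting $A-\tilde A$ into its positive and negative parts yields $\|Q(\tilde\Sigma,A)-Q(\tilde\Sigma,\tilde A)\|_\pi\le d^2\|A-\tilde A\|/\mu$.

Let $Z'$ have parameters $(\tilde\Sigma,A)$ and the same Brownian motion as $Z$. Then $Z_t-Z'_t=\int_0^te^{-(t-s)\Sigma}(\tilde\Sigma-\Sigma)Z'_s\,ds$, so $[Z-Z']\le\|\Sigma-\tilde\Sigma\|[Z']/\mu$. Apply Lemma~\ref{lem:groth} to $Z$ and $Z'$, and then Proposition~\ref{prop:gauss} to $Z$ and $\tilde Z$.
\end{proof}

\subsection{Donsker's Theorem}

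The same tools remove the factor $\sqrt{\log n}$ from Barbour's random walk bound, on the whole class $M$.

\begin{corollary}
Let $\omega_1,\dots,\omega_n$ be i.i.d.\ real variables with mean zero and variance one. Put $X_t=n^{-1/2}\sum_{j\le nt}\omega_j$ for $t\in[0,1]$. Then $d_M(X,W)\le(8\,\EE|\omega_1|^3+6)/\sqrt n$.
\end{corollary}

\begin{proof}
The process $G_t=W_{\floor{nt}/n}$ has the covariance of $X$. Proposition~\ref{prop:stein}, with $a_{jl}=0$, gives $d_M(X,G)\le8\,\EE|\omega_1|^3/\sqrt n$. Since $[G-W]\le n^{-1/2}$, Lemma~\ref{lem:groth} gives $\|\Cov G-\Cov W\|_\pi\le4/\sqrt n$. Proposition~\ref{prop:gauss} with $v=2$ completes the proof.
\end{proof}

\section{A More General Functional Bound}\label{sec:general}

Assumptions~\ref{as:curv}--\ref{as:mom} are in force throughout this section.

\subsection{Decomposition of the Error}

The three parts of Theorem~\ref{thm:main} correspond to three choices of $X$ in the following bound.

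\begin{theorem}\label{thm:general}
Let $X\in L^3$ be an $E$-valued function of independent variables, defined on the same probability space as $Y$. Put $\rho=\|Y-X\|_3$ and $\delta=[X-\cY]$. Then
\[
d_M(Y,Z)\lesssim\rho\,\big(1+\|X\|_3^2+\rho^2\big)+\cD(X)+(1+\delta)^2\big\{\delta+L^2h\log(1/h)\big\}.
\]
\end{theorem}

\begin{proof}
The mean value theorem and H\"older's inequality give $d_M(Y,X)\le\rho\{1+(\|X\|_3+\rho)^2\}$. Let $G$ be Gaussian with the mean and covariance of $X$. Proposition~\ref{prop:stein} gives $d_M(X,G)\le\cD(X)$.

Since $\cY$ is centered, $\|\EE X\|\le\delta$. By Lemma~\ref{lem:groth} and Proposition~\ref{prop:disc}, both $\|\Cov X\|_\pi$ and $\|\Cov Z\|_\pi$ are $\lesssim(1+\delta)^2$, and
\[
\|\Cov X-\Cov Z\|_\pi\lesssim\delta(1+\delta)+L^2h\log(1/h).
\]
Proposition~\ref{prop:gauss} now bounds $d_M(G,Z)$ by a multiple of the last term.
\end{proof}

\subsection{Preliminary Moment Estimates}

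If $x,u\in L^6$ are random vectors in $\R^d$ and $\EE[u\mid x]=0$, then
\begin{equation}\label{eq:smooth6}
\|x+u\|_6^2\le\|x\|_6^2+5\|u\|_6^2 .
\end{equation}
This is the $2$-smoothness of $L^6$; compare \citet{Pinelis}. To verify it, let $f(s)=t+\EE|x+su|^6$ with $t>0$. Then $f'(0)=0$, and $f''\le30f^{2/3}\|u\|_6^2$ by H\"older's inequality. Hence $(f^{1/3})''\le10\|u\|_6^2$. Integrate twice and let $t\to0$.

We also need a deterministic bound. For $f_j\ge0$, cutting the sum into stretches of length $q$ gives
\begin{equation}\label{eq:window}
\sum_{j<k}\Big(1-\frac{h\mu}2\Big)^{k-1-j}f_j\le\frac1{1-e^{-\mu/2}}\,\max_i\sum_{i\le j<i+q}f_j .
\end{equation}

\begin{lemma}\label{lem:lin}
We have $\|\cY\|_6\lesssim L(1+T)^{1/6}$, and
\[
[Y-\cY]\lesssim(L+C_R)\,\eps,\qquad\|Y-\cY\|_3\lesssim(L^2+C_R)\,\eps\,(1+T)^{1/3}.
\]
\end{lemma}

\begin{proof}
Consider $x_{k+1}=Px_k+u_k$ with $x_0=0$, where the $u_k$ are martingale differences and $\|u_k\|_6\le\tau\sqrt h$. By \eqref{eq:smooth6}, $\|x_k\|_6^2\le5\tau^2/\mu$. Divide the run into at most $1+T$ windows of at most $q$ steps. In a window starting at $j$,
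\[
x_k=x_j+\sum_{j\le i<k}u_i-h\Sigma\sum_{j\le i<k}x_i .
\]
By Doob's inequality, \eqref{eq:smooth6} and $qh\le2$, the maximum over one window has $L^6$ norm $\lesssim L\tau$. Summing sixth powers over the windows, we obtain
\begin{equation}\label{eq:max}
\max_k\|x_k\|_6\lesssim\tau,\qquad\big\|\max_k|x_k|\big\|_6\lesssim L\tau(1+T)^{1/6}.
\end{equation}
Applying \eqref{eq:smooth6} within a batch shows that $\eta(\bz)$ has this form with $\tau\lesssim\eps$. This proves the first claim.

Next, $\theta_k-\eta_k(\bz)=x_k'+x_k''$, where both sequences start at zero and
\[
x'_{k+1}=Px'_k-\frac hb\sum_{i\le b}(\sigma_{I(k,i)}-\Sigma)\theta_k,\qquad x''_{k+1}=Px''_k-hR_k,\quad|R_k|\le C_R|\theta_k|^2 .
\]
The innovations of $x'$ are martingale differences with $L^6$ norm $\lesssim hb^{-1/2}L\eps\le L\eps^2\sqrt h$. So \eqref{eq:max} applies to $x'$ with $\tau\lesssim L\eps^2$.

Since $\|R_k\|_3\lesssim C_R\eps^2$, we have $\|x_k''\|_3\lesssim C_R\eps^2$. By \eqref{eq:window}, $\max_k|x_k''|$ is at most a multiple of the largest of the window sums $h\sum|R_j|$. Each such sum has $L^3$ norm $\lesssim C_R\eps^2$. Summing cubes gives $\|\max_k|x_k''|\|_3\lesssim C_R\eps^2(1+T)^{1/3}$. Dividing by $\eps$ proves the other two claims.
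\end{proof}

\subsection{Bounding the First and Second Differences}

Now let Assumption~\ref{as:local} hold as well. For an input $z$, put $H_k=\sum_ip_{k,i}\nabla^2\ell_i(\theta_k(z))$. Call a convex set $\cG$ of inputs \emph{stable} if every $z\in\cG$ satisfies $\max_{k\le\alpha}|\theta_k(z)|<r$ and
\begin{equation}\label{eq:prod}
\|(\Id-hH_{k-1})\cdots(\Id-hH_j)\|\le3\,(1-h\mu/2)^{k-j},\qquad0\le j\le k\le\alpha .
\end{equation}

\begin{lemma}\label{lem:diff}
Let $\cG$ be stable. If $z,z+u\in\cG$, then $\|\theta(z+u)-\theta(z)\|\le C|u|_*$. If also $z+v,z+u+v\in\cG$, then
\[
\|\theta(z+u+v)-\theta(z+u)-\theta(z+v)+\theta(z)\|\le C|u|_*|v|_* .
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, evaluate $\theta_k$ and $H_k$ at $z+su\in\cG$, and let $y_k=\partial_s\theta_k(z+su)$. Then $y_0=0$ and
\[
y_{k+1}=(\Id-hH_k)y_k+F_k(\theta_k),\qquad F_k(\theta)=-h\sum_iu_{k,i}^p\nabla\ell_i(\theta)+u_k^\gamma .
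\]
On the ball of radius $r$, the map $F_k$ is $\Lambda h|u_k^p|_1$-Lipschitz. Since $\sum_iu^p_{k,i}=0$, we may subtract $\nabla\ell$ from each $\nabla\ell_i$, which shows that $|F_k|\le\Lambda h|u_k^p|_1+|u_k^\gamma|$ there. By \eqref{eq:prod} and \eqref{eq:window}, $\max_k|y_k|\le C|u|_*$. Integrating over $s$ proves the first claim.

Let tildes denote the same quantities at $z+su+v\in\cG$. By the first claim, $|\tilde\theta_k-\theta_k|\le C|v|_*$. Hence $\|\tilde H_k-H_k\|\le C|v|_*+\Lambda|v_k^p|_1$. Subtracting the two recursions gives
\[
\tilde y_{k+1}-y_{k+1}=(\Id-h\tilde H_k)(\tilde y_k-y_k)+f_k,\qquad f_k=-h(\tilde H_k-H_k)y_k+F_k(\tilde\theta_k)-F_k(\theta_k),
\]
where
\[
|f_k|\le Ch\big(|u|_*|v|_*+|u|_*|v_k^p|_1+|u_k^p|_1|v|_*\big).
\]
The sum of $|f_k|$ over $q$ consecutive steps is at most $C|u|_*|v|_*$. By \eqref{eq:prod} and \eqref{eq:window}, $\max_k|\tilde y_k-y_k|\le C|u|_*|v|_*$. Integrate over $s$ again.
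\end{proof}

Under Assumption~\ref{as:local} alone, a single step need not contract. We recover contraction by averaging the Hessian noise, through a change of variables in the spirit of the perturbed Lyapunov functions of \citet{KY}.

\begin{lemma}\label{lem:good}
There are a stable set $\cG$ and a constant $c_0>0$ such that $\|\theta(z)\|\le1$ on $\cG$ and, for every $\nu$,
\[
\PP(\bz\notin\cG)+\PP(\bz^\nu\notin\cG)\le C\alpha\,e^{-c_0/\eps^2}.
\]
\end{lemma}

\begin{proof}
For an input $z$, let $S_k=\sum_ip_{k,i}\sigma_i-\Sigma$, and define $V_0=0$ and $V_{k+1}=PV_k-hS_k$. Put
\[
r_1=\min\Big\{\frac r2,\frac{\mu}{8\Lambda}\Big\}\le\frac18,\qquad r_2=\frac{r_1}{1+12\Lambda/\mu},
\]
\[
\cG=\{z:\ \|V_k\|\le r_1\text{ and }|\eta_k(z)|\le r_2\text{ for all }k\le\alpha\}.
\]
This set is convex, because $V_k$ and $\eta_k$ are affine in $z$. Fix $z\in\cG$.

\emph{Step 1: products.} We claim that \eqref{eq:prod} holds for any matrices $H_i$, $j\le i<k$, that satisfy
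\begin{equation}\label{eq:close}
\|H_i\|\le\Lambda,\qquad\|H_i-\Sigma-S_i\|\le\Lambda r_1 .
\end{equation}
Let $x_{i+1}=(\Id-hH_i)x_i$ and $y_i=(\Id-V_i)x_i$. Then $\frac12|x_i|\le|y_i|\le\frac32|x_i|$. Substituting the recursion for $V$ gives
\[
y_{i+1}=Py_i-h(H_i-\Sigma-S_i)x_i+hV_{i+1}H_ix_i .
\]
So $|y_{i+1}|\le(1-h\mu+4h\Lambda r_1)|y_i|\le(1-h\mu/2)|y_i|$, which proves the claim.

\emph{Step 2: confinement.} Suppose that $|\theta_j|\le r_1$ for $j\le k$, where $k<\alpha$. For these $j$, the matrices $\bar H_j=\int_0^1\sum_ip_{j,i}\nabla^2\ell_i(s\theta_j)\,ds$ satisfy \eqref{eq:close}, and
\[
\theta_{j+1}-\eta_{j+1}=(\Id-h\bar H_j)(\theta_j-\eta_j)-h(\bar H_j-\Sigma)\eta_j .
\]
By Step 1,
\[
|\theta_{k+1}|\le r_2+\sum_{j\le k}3(1-h\mu/2)^{k-j}\,2h\Lambda r_2\le(1+12\Lambda/\mu)r_2=r_1 .
\]
By induction, $|\theta_k|\le r_1$ for all $k\le\alpha$. The matrices $H_k$ along the trajectory then satisfy \eqref{eq:close}. So $\cG$ is stable.

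\emph{Step 3: probability.} We have $|\psi_i|\le\Lambda$ and $\|\sigma_i-\Sigma\|\le2L$. For the inputs $\bz$ and $\bz^\nu$, each entry of $V_k$ and of $\eta_k$ is a sum of independent centered terms that are bounded or Gaussian. By Hoeffding's lemma, the sum is sub-Gaussian with variance proxy at most
\[
C\sum_{j\ge0}(1-h\mu)^{2j}\Big(\frac{h^2}b+\frac h\beta\Big)\le C\eps^2 .
\]
A union bound over the entries and over $k$ completes the proof.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We apply Theorem~\ref{thm:general} with the groups of Section~\ref{sec:groups} and with $\nu\ge\eps^{-6}$. By \eqref{eq:lambda},
\begin{equation}\label{eq:sums}
\sum_j\Big(\frac{\lambda_j}\eps\Big)^3+\sum_{j\ne l}\frac{\lambda_j}\eps\,\frac{\lambda_l}\eps\,\frac{\lambda_j\lambda_l}\eps
\le\frac1{\eps^3}\Big\{\max_j\lambda_j\sum_j\lambda_j^2+\Big(\sum_j\lambda_j^2\Big)^2\Big\}\lesssim\eps .
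\end{equation}

\paragraph{Part (a).}
Take $X=\eta(\bz^\nu)/\eps$. Since $\eta$ is linear in the input, $a_{jl}=0$. For a sign group, \eqref{eq:window} gives $\|\Delta_jX\|\lesssim\lambda_j/\eps$. For the index group $(I(k,i))_{k\in\mathcal K}$, with independent copy $(I'(k,i))_{k\in\mathcal K}$, it gives
\[
\|\Delta_jX\|\lesssim\frac{\lambda_j}\eps\max_{k\in\mathcal K}|\psi_{I(k,i)}-\psi_{I'(k,i)}| .
\]
As $|\mathcal K|\le1+T$, the maximum has $L^6$ norm at most $2K(1+T)^{1/6}$. By \eqref{eq:sums}, $\cD(X)\lesssim\eps(1+T)^{1/2}$.

Now let $\nu\to\infty$. Then $\|X-\cY\|_3\to0$, so $\delta\to0$. Theorem~\ref{thm:general} and Lemma~\ref{lem:lin} give
\[
d_M(Y,Z)\lesssim L^2(L^2+C_R)\,\eps(1+T)^{2/3}+(L^2+C_R)^3\eps^3(1+T)+L^2h\log(1/h).
\]
This implies the claim, since $L\ge1$ and $\eps^2\le2$.

\paragraph{Part (c).}
Under Assumption~\ref{as:global}, $\|\Id-hH_k\|\le1-h\mu$ for every input. So the set of all inputs is stable. Take $X=\theta(\bz^\nu)/\eps$. Lemma~\ref{lem:diff} gives $a_j\le C\lambda_j/\eps$ and $a_{jl}\le C\lambda_j\lambda_l/\eps$. Hence $\cD(X)\le C\eps$ by \eqref{eq:sums}.

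The same lemma and \eqref{eq:coupling} give $\rho\le C\alpha\nu^{-1/2}$. Moreover $\|X\|_3\le\|Y\|_3+\rho$, and $\delta\le C\eps+\rho$ by Lemma~\ref{lem:lin}. Letting $\nu\to\infty$ in Theorem~\ref{thm:general} proves \eqref{eq:main}.

\paragraph{Part (b).}
Let $\cG$ and $c_0$ be as in Lemma~\ref{lem:good}. Take $c=c_0/84$ and
\[
\nu=\lceil\alpha^2\eps^{-6}\rceil,\qquad X=\eps^{-1}\theta(\bz^\nu)\,\mathbf 1_{\{\bz^\nu\in\cG\}},
\]
so that $\|X\|\le1/\eps$. Let $p_0$ be the larger of the two probabilities in Lemma~\ref{lem:good}, and put $\tau=p_0^{1/6}/\eps$. Both $N$ and $\alpha$ are at most $\alpha(b+\nu)\le C(\alpha b)^3\eps^{-6}$. Since $\alpha b\le e^{c/\eps^2}$,
\begin{equation}\label{eq:tiny}
(N^2+\alpha)\tau\le C(\alpha b)^7\eps^{-13}e^{-c_0/(6\eps^2)}\le C\eps^{-13}e^{-c_0/(12\eps^2)}\le C\eps^3 .
\end{equation}

The inputs appearing in a first or second difference of $X$ all have the law of $\bz^\nu$. They all lie in $\cG$, except on an event of probability at most $4p_0$. Use Lemma~\ref{lem:diff} off this event and $\|X\|\le1/\eps$ on it. This gives
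\[
a_j\le C(\lambda_j/\eps+\tau),\qquad a_{jl}\le C(\lambda_j\lambda_l/\eps+\tau).
\]
Each of $\lambda_j/\eps$, $\lambda_j\lambda_l/\eps$ and $\tau$ is bounded by a constant. So \eqref{eq:sums} and \eqref{eq:tiny} give $\cD(X)\le C\eps+CN^2\tau\le C\eps$.

When $\bz$ and $\bz^\nu$ both lie in $\cG$, Lemma~\ref{lem:diff} gives $\|Y-X\|\le C|\bz-\bz^\nu|_*/\eps$. On the complementary event we use H\"older's inequality and the bound $\|Y\|_6\le K\alpha^{1/6}$. With \eqref{eq:coupling} and \eqref{eq:tiny},
\[
\rho\le C\alpha\nu^{-1/2}+\big(K\alpha^{1/6}+\eps^{-1}\big)(2p_0)^{1/6}\le C\eps^3+C\alpha\tau\le C\eps^3 .
\]
Hence $\rho(1+\|X\|_3^2+\rho^2)\le C\eps$. Finally, $\delta\le[Y-\cY]+\rho\le C\eps$. Theorem~\ref{thm:general} gives \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In parts (a) and (b), put $J=\floor{\min(T_0,1)/h}$. Then $J\le\alpha$, $Jh\le1$, and $J\ge c/h$ for small $h$.

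\paragraph{Part (a).}
Let $v$ be a unit vector with $Av=\|A\|v$. Define
\[
g(u)=\frac1J\sum_{\substack{0\le j,k<J\\ j\ne k}}\frac{\langle v,u(kh)\rangle\,\langle v,u(jh+h/2)-u(jh)\rangle}{k-j}.
\]
Hilbert's inequality \citep{HLP} states that $|\sum_{j\ne k}x_ky_j/(k-j)|\le\pi|x||y|$. Hence $g(u)=B[u,u]$ for a bilinear form with $\|B\|\le2\pi$, and so $\|g\|_M\le8\pi$. Since $Y$ is constant on each $[jh,(j+1)h)$, we have $g(Y)=0$.

To evaluate $\EE g(Z)$, write
\[
Z_{jh+h/2}-Z_{jh}=A^{1/2}(W_{jh+h/2}-W_{jh})-\Sigma\int_{jh}^{jh+h/2}Z_s\,ds .
\]
The drift term has $L^2$ norm at most $Ch$. By Hilbert's inequality and Cauchy--Schwarz, it contributes at most $Ch$ in absolute value. For the Brownian term,
\[
\EE\,\langle v,Z_{kh}\rangle\langle v,A^{1/2}(W_{jh+h/2}-W_{jh})\rangle=\mathbf 1_{\{k>j\}}\|A\|\int_{jh}^{jh+h/2}\langle v,e^{-(kh-s)\Sigma}v\rangle\,ds .
\]
For $k>j$ this is at least $a_0e^{-L}h/2$. Therefore
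\[
\EE g(Z)\ge\frac{a_0e^{-L}h}{2J}\sum_{l=1}^{J-1}\frac{J-l}l-Ch\ge\frac{a_0e^{-L}h}2(\log J-1)-Ch .
\]
For small $h$, the right side is at least $c\,h\log(1/h)$.

\paragraph{Part (b).}
Write $\eta_k=\eta_k(\bz)$. We have $\EE|\theta_k|^3\le C\eps^3$, and Lemma~\ref{lem:lin} gives $|\EE\theta_k^2-\EE\eta_k^2|\le C\eps^3$. Taking expectations in \eqref{eq:sgld} yields
\[
\big|\EE\theta_{k+1}-P\,\EE\theta_k+h\kappa\,\EE\eta_k^2\big|\le Ch\eps^3,\qquad\text{where}\quad\EE\eta_k^2=\eps^2Ah\sum_{0\le j<k}P^{2j}.
\]
Since $hL\le1/2$, we have $e^{-2hL}\le P\le1$. Solving the recursion,
\[
|\EE\theta_\alpha|\ge|\kappa|A\eps^2h^2\sum_{\substack{i,j\ge0\\ i+j\le\alpha-2}}P^{i+2j}-C\eps^3\ge|\kappa|a_0\eps^2h^2\binom J2e^{-4L}-C\eps^3 .
\]
For small $h$ and $\eps$, this is at least $c\,\eps^2$. The functional $g(u)=u(T)$ has $\|g\|_M\le2$, $\EE g(Z)=0$ and $|\EE g(Y)|=|\EE\theta_\alpha|/\eps\ge c\,\eps$.

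\paragraph{Part (c).}
Here $\ell(\theta)=\theta^2/2$, $\Sigma=A=1$, and $|\ell_i'(\theta)-\ell'(\theta)|=|1+\theta|$. For $h\le1/4$, Assumptions~\ref{as:curv}, \ref{as:taylor} and~\ref{as:local} hold with $\mu=r=1$, $L=\Lambda=2$ and $C_R=0$. For small $h$, Example~\ref{ex:moments} gives Assumption~\ref{as:mom}. The claimed inequality is trivial for $\alpha<4$, so let $\alpha\ge4$.

A step that uses $\ell_1$ adds $h$ to $\theta$. A step that uses $\ell_2$ multiplies $\theta+1/2$ by $1-2h$. Hence $\theta_k\ge-1/2$ for all $k$. Put $R=\floor{\frac12\log_2\alpha}$. The run contains at least $2^R$ disjoint stretches of $R$ steps. Each of them uses only $\ell_1$ with probability $2^{-R}$, independently. So with probability at least $1/2$ one of them does, and then $\max_k\theta_k\ge hR-1/2$. Since $\max_k\theta_k\ge\theta_0=0$ always,
\[
\EE\max_k\theta_k\ge\frac12\Big(hR-\frac12\Big)\ge\frac{\eps^2}4\log\alpha-\frac12 .
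\]

As test functional we take the usual smooth maximum \citep[see, e.g.,][]{CCK}:
\[
g(u)=\frac1\lambda\log\Big(\frac1{\alpha+1}\sum_{k=0}^\alpha e^{\lambda u(kh)}\Big),\qquad\lambda=\frac8\eps .
\]
Under the weights proportional to $e^{\lambda u(kh)}$, its first three derivatives are a mean, $\lambda$ times a covariance, and $\lambda^2$ times a third central moment. Their norms are thus at most $1$, $\lambda$ and $2\lambda^2$. Also $|g(u)|\le\|u\|$. So $\|g\|_M\le5\lambda^2=320/\eps^2$.

Since $\EE Z_t^2\le1/2$, Jensen's inequality gives $\EE g(Z)\le\lambda/4=2/\eps$. On the other hand,
\[
\EE g(Y)\ge\frac1\eps\,\EE\max_k\theta_k-\frac{\log(2\alpha)}\lambda\ge\frac\eps8\log\alpha-\frac1\eps .
\]
The difference is at least $(\eps^2\log\alpha-24)/(8\eps)$. Dividing by $320/\eps^2$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:stein}}\label{app:stein}

The hypothesis on $g$ is invariant under translation, so we may assume $\EE X=0$. Put $Q=\Cov X$ and $\cF_j=\sigma(\omega_1,\dots,\omega_j)$. For an integrable function $V$ of $\omega$, let
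\[
\partial_jV=\EE[\Delta_jV\mid\cF_j]=\EE[V\mid\cF_j]-\EE[V\mid\cF_{j-1}] .
\]
Let $U$ and $V$ be functions of $\omega$ in conjugate $L^p$ spaces, and let $\langle\cdot,\cdot\rangle$ be any bilinear pairing. The variable $U^{(j)}$ does not involve $\omega_j$, while $\partial_jV$ integrates to zero in $\omega_j$. Hence
\begin{equation}\label{eq:covid}
\EE\langle U,V-\EE V\rangle=\sum_j\EE\langle U,\partial_jV\rangle=\sum_j\EE\langle\Delta_jU,\partial_jV\rangle .
\end{equation}

Put $B_j=\EE[\Delta_jX\mid\omega]$ and $\Gamma=\sum_jB_j\otimes\partial_jX$. By \eqref{eq:covid}, $\EE\Gamma=Q$. Jensen's inequality gives $\|B_j\|_3\le a_j$ and $\|\partial_jX\|_3\le a_j$. For $l\ne j$, the variable $\Delta_lB_j$ is a conditional expectation of $\Delta_l\Delta_jX$. The same is true of $\Delta_l\partial_jX$ when $l<j$, and $\Delta_l\partial_jX=0$ when $l>j$. So both have $L^3$ norm at most $a_{jl}$. For $j\ne l$ we use
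\[
\Delta_l(B_j\otimes\partial_jX)=\Delta_lB_j\otimes\partial_jX+B_j^{(l)}\otimes\Delta_l\partial_jX,
\]
and for $j=l$ the triangle inequality. With tensors measured in the projective norm, H\"older's inequality gives
\begin{equation}\label{eq:Gamma}
\|\partial_l\Gamma\|_{3/2}\le\|\Delta_l\Gamma\|_{3/2}\le2a_l^2+2\sum_{j:\,j\ne l}a_ja_{jl}.
\end{equation}

Let $f$ have a $\kappa$-Lipschitz second derivative. Apply \eqref{eq:covid} with $U=Df(X)$ and $V=X$. Taylor's formula gives $\|\Delta_jDf(X)-D^2f(X)[\Delta_jX,\cdot\,]\|\le\frac\kappa2\|\Delta_jX\|^2$. Therefore
\[
\big|\EE Df(X)[X]-\EE D^2f(X)[\Gamma]\big|\le\frac\kappa2\sum_ja_j^3 .
\]
Apply \eqref{eq:covid} again, with $U=D^2f(X)$ and $V=\Gamma$. Since $\|\Delta_lD^2f(X)\|_3\le\kappa a_l$, the bound \eqref{eq:Gamma} gives $|\EE D^2f(X)[\Gamma-Q]|\le2\kappa\,\cD(X)$. Adding the two estimates,
\begin{equation}\label{eq:steinop}
\big|\EE Df(X)[X]-\EE D^2f(X)[Q]\big|\le3\kappa\,\cD(X).
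\end{equation}

Finally, take $G$ independent of $X$ and put $f_s(x)=\EE g(\sqrt s\,x+\sqrt{1-s}\,G)$. The derivative $D^2f_s$ is $s^{3/2}$-Lipschitz. For $0<s<1$, Gaussian integration by parts gives
\[
\frac d{ds}\,\EE f_s(X)=\frac1{2s}\big\{\EE Df_s(X)[X]-\EE D^2f_s(X)[Q]\big\}.
\]
By \eqref{eq:steinop}, $|\EE g(X)-\EE g(G)|\le\cD(X)\int_0^1\frac32\sqrt s\,ds=\cD(X)$. \qed

\end{document}
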